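# SCALE: Search by Correlated Adaptive Latent Exploration

Claude

*Autonomous unpublished manuscript*

### How many modes of exploration does idealised QMIX need?

## Abstract

Mahajan et al. [1] argued that QMIX learns suboptimal policies under uniform and $\epsilon$-greedy visitation. Their remedy, MAVEN, trains several monotonic value functions, each under its own mode of exploration. We ask how many modes are needed when exploration can be designed freely.

We study $n$-agent, $k$-action matrix games with payoffs in $[0,1]$, in which the lead of the optimum and the effect of every unilateral deviation are at least $\Delta$. A mode is an exact least-squares fit over all monotonic functions. After each fit, the designer sees the agents' action rankings and one payoff of its choice.

For $\Delta=1/(3nk)$, we show that $k^n/\mathrm{poly}(n,k)$ modes are necessary if exploration is fixed in advance, or is independent across agents within each mode, or includes random dithering at a constant rate. With VDN in place of QMIX, the bound holds for all exploration. For QMIX without these restrictions, $\mathrm{poly}(n,k)$ modes suffice, each mixing three independent joint policies. For dithering rates $\epsilon$ below an inverse-polynomial threshold, the optimal number of modes is $\max\{1,\epsilon k^n\}$ up to polynomial factors. These results count fits, not samples.

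## 1 Introduction

Value factorisation lets cooperating agents train together and act separately. In QMIX [2], each agent ranks its own actions, and the joint value must be monotonic in these rankings. When the true values have no such form, the learnt policy depends on how often each joint action is visited, even with unlimited data.

Mahajan et al. [1] analysed this dependence for uniform and $\epsilon$-greedy visitation. They proposed *committed* exploration, in which a shared latent variable selects one of $Z$ modes, each with its own behaviour and monotonic value function. Their analysis leaves open both whether other visitation distributions escape the failure and how large $Z$ must be. Later guarantees of optimality rely on payoff-dependent loss weights or modified targets [4–7], so they do not say what exploration alone can do.

We answer both questions for matrix games with separated payoffs, using exact least-squares fits over the full monotonic class. The designer of the exploration learns about the game through the fitted rankings and one evaluated payoff per mode.

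We first extend the negative analysis from two visitation rules to three whole classes: dithered, independent and non-adaptive. The first two classes allow arbitrary adaptation, and the first and third allow arbitrary correlation. For inverse-polynomial separation and dithering rate, each class needs nearly as many modes as there are joint actions. The same holds for VDN [3] under any exploration.

We then construct a scheme, SCALE, showing that this extension cannot cover all exploration for QMIX. SCALE leaves the function class, loss and targets unchanged, and finds the optimum of every separated game with polynomially many modes. This gives two exponential separations:

- QMIX needs exponentially fewer modes than VDN.
- Hiding a three-valued shared variable from the value function needs exponentially fewer modes than conditioning it on all shared randomness.

## 2 Background

There are $n\ge2$ agents with action set $U=\{0,\dots,k-1\}$, where $k\ge 2$. Let $N=k^n$. A game is a function $Q:U^n\to[0,1]$. We write $x^{i\to b}$ for the joint action $x$ with agent $i$'s action replaced by $b$. For a distribution $\mu$ on $U^n$, we write $\mu_{-i}$ for its marginal on the agents other than $i$.

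**QMIX.** A *ranking* $\sigma=(\sigma_1,\dots,\sigma_n)$ gives each agent a total order on $U$. It induces the coordinatewise partial order $\preceq$ on $U^n$, whose top element is the *greedy action*. A function $f$ is *$\sigma$-monotonic* if $x\preceq y$ implies $f(x)\le f(y)$. For weights $W\ge0$, let $|W|=\sum_xW(x)$ and

$$\mathcal L_W(f)=\sum_x W(x)\,(f(x)-Q(x))^2 .$$

A *fit* under $W$ is a pair $(\sigma,f)$, with $f$ $\sigma$-monotonic, that minimises $\mathcal L_W$ over all such pairs. This is the idealisation of QMIX used in [1, 4, 6].

**VDN.** A VDN fit minimises the same loss over sums $\sum_i q_i(x_i)$. Its ranking sorts each $q_i$.

**Definition 1 (Separation).** A game is *$\Delta$-separated* if

1. some joint action $u^*$ has $Q(u^*)\ge Q(x)+\Delta$ for all $x\ne u^*$, and
2. $|Q(x)-Q(y)|\ge\Delta$ whenever $x$ and $y$ differ in exactly one coordinate.

Separation places no monotonicity requirement on the game.

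**Definition 2 (Exploration scheme).** A scheme with $Z$ modes runs for rounds $z=1,\dots,Z$. In round $z$ it chooses a distribution $\mu_z$ and a joint action $x_z$, using earlier feedback and possibly randomness. It then receives the ranking of a fit under $\mu_z$ and the payoff $Q(x_z)$.

The scheme *solves* $\Delta$-separated games if, for every such game and every way of choosing among fits, some round's greedy action is $u^*$ with probability at least $2/3$. Fits are QMIX fits unless stated otherwise.

Rankings are the natural feedback because an unrestricted mixer can absorb any strictly increasing transformation of the utilities. Each refit counts as a new mode. A diversity objective such as MAVEN's is modelled only through its effect on the choice of $\mu_z$.

## 3 Analysis

Throughout this section, $0<\Delta\le 1/(3nk)$.

A distribution is *$\epsilon$-dithered* if it arises by drawing a joint action from an arbitrary distribution and then letting each agent independently, with probability $\epsilon$, redraw its action uniformly. This includes $\epsilon$-greedy policies and any replay mixture of them.

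**Theorem 1 (Dithered visitation).** A scheme that uses only $\epsilon$-dithered distributions and solves $\Delta$-separated games has
$$Z\ge \epsilon\Delta^2k^{n-1}/15 .$$

*Proof.* See Appendix A.1.

Dithering gives so much weight to unilateral comparisons that a single payoff can rarely overturn them. Removing it does not help if the agents still act independently given the latent variable.

**Theorem 2 (Independent visitation).** A scheme that uses only product distributions and solves $\Delta$-separated games has
$$Z\ge \Delta^2k^{n-1}/(51n).$$

*Proof.* See Appendix A.2.

Theorem 2 allows arbitrarily small action probabilities. Next, correlation does not help without adaptation.

**Theorem 3 (Non-adaptive visitation).** A scheme whose distributions do not depend on feedback and that solves $\Delta$-separated games has
$$Z\ge \Delta^2k^{n-1}/5 .$$

*Proof.* See Appendix A.3.

In the games behind these three theorems, the optimum pays $1$ and every other joint action pays at most $nk\Delta\le1/3$. When the distributions have full support, the proofs apply however the fits are chosen.

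**Theorem 4 (Additive mixing).** A scheme that uses VDN fits, with arbitrary distributions, and solves $\Delta$-separated games has
$$Z=\Omega\big(k^{n-2}/(n^2\log k)\big).$$

*Proof.* See Appendix A.4.

## 4 Methodology

We now construct a scheme that avoids all four obstacles. Let $Q$ be $\Delta$-separated, for any known $\Delta\in(0,1]$.

Monotonicity places no constraint on an antichain, so QMIX can fit exponentially many unrelated payoffs there. A joint action above the antichain must then receive at least their maximum. The resulting error pushes one agent to reverse its ranking of two actions. We oppose this with a counterweight of known size, so that the ranking reveals whether the maximum exceeds a chosen threshold.

The difficulty is that QMIX chooses the partial order itself. We must fix the other agents' rankings using data from the unknown game, and those data must not hide the optimum.

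### 4.1 Probes

A *probe* is a triple $(w,i,b)$ with $Q(w^{i\to b})>Q(w)$. Put $a=w_i$. For each $j\ne i$, let $\sigma_j$ order agent $j$'s actions $e$ by the payoff $Q(w^{j\to e})$. These orders induce a partial order on the *slice* $P=\{x:x_i=a\}$. Let $t$ be its top element. The *star* and the *view* of the probe are

$$S=\{w^{j\to e}:j\ne i,\ e\in U\},\qquad V=\{x\in P: x_j\succ w_j\text{ for at least two agents }j\ne i\}.$$

Heavy weight on $S$ will fix the orders $\sigma_j$. The view is upward closed in $P$ and disjoint from $S$, so the star imposes no upper bound on values in $V$. A few views cover almost the whole game.

**Lemma 1 (Covering).** From the payoffs of joint actions with at most four nonzero coordinates, one can determine at most $(nk)^3$ probes whose views contain all but at most $n^2k^4$ joint actions.

*Proof.* See Appendix A.5.

### 4.2 Weighing a set

Set
$$\gamma=\Delta^4/500,\qquad E=3/\Delta^2,\qquad \Lambda=2E/\gamma^2 .$$

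Fix a probe and a nonempty set $A\subseteq V$. Call $\omega:A\to[1,\infty)$ *steep* if

$$\sum_{y\in A,\ y\succ x}\omega(y)\le \frac\gamma6\,\omega(x)\qquad\text{for all }x\in A .$$

For example, $\omega\equiv1$ is steep on an antichain. Given a steep $\omega$, let $\Lambda'=2\Lambda|\omega|/\gamma^2$.

The *sensor* is $s=t^{i\to b}$ and the *counterweight* is $c=w^{i\to b}$. They are distinct because $V$ is nonempty. Let $m$ be the largest payoff on $S\cup\{s,c\}$. A threshold $\theta$ is *admissible* if $m+\Delta/8\le\theta\le1$.

For $\beta\ge0$, define

$$D(\beta)=\min\big\{(\xi_s-Q(s))^2+\beta(\xi_c-Q(c))^2:\ \xi_c\le \xi_s,\ \xi_c\le Q(w)\big\}. \tag{1}$$

Clipping shows that the minimum is attained in $[0,m]^2$, so $D$ is continuous. Also $D(0)=0$ and $D(\beta)\ge\beta\Delta^2$. Given an admissible $\theta$, we can therefore choose $\beta\le\Delta^{-2}$ with $D(\beta)=(\theta-Q(s))^2$. The test uses weights

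$$W(s)=1,\qquad W(c)=\beta,\qquad W=\Lambda\omega\text{ on }A,\qquad W\ge\Lambda'\text{ on }S, \tag{2}$$

and $W=0$ elsewhere. Choosing them requires no payoff from $A$.

**Lemma 2 (Balance).** Let $f$ be $\rho$-monotonic, with $\mathcal L_W(f)$ within $\gamma$ of the loss of a fit under (2).

- If $\max_AQ\ge\theta+\Delta/8$, then $\rho_i$ ranks $a$ above $b$.
- If $\max_AQ\le\theta-\Delta/8$, then $\rho_i$ ranks $b$ above $a$.

*Proof.* See Appendix A.6.

We say that the test answers *high* when $a$ is ranked above $b$.

### 4.3 The scheme

> **Algorithm 1: SCALE**
>
> 1. Build the probes of Lemma 1. Evaluate every joint action outside their views.
> 2. Cover each view by pieces that carry steep weights.
> 3. For each piece:
>    - bisect on $\theta$ to estimate its largest payoff;
>    - set $\theta$ slightly below that estimate;
>    - fix the agents' actions one at a time, keeping a subset that answers high;
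>    - evaluate the remaining joint action.
> 4. Run a final mode concentrated around the best joint action evaluated.

**Theorem 5 (Correlated adaptive visitation).** Let $0<\Delta\le1$ and $T=nk+\log(2/\Delta)$. There are deterministic schemes that solve $\Delta$-separated games as follows.

**(a)** For any $0\le\epsilon<\Delta^2/(4n^2k)$, there is one that uses only $\epsilon$-dithered distributions and has
$$Z=O\Big((nk)^3\,T\,\big(nk+\epsilon k^n\cdot n^2k\,\Delta^{-22}\big)\Big).$$

**(b)** There is one that uses only mixtures of at most three product distributions and has
$$Z=O(n^5k^3T).$$

*Proof.* See Appendix A.7.

In (b), agents can generate the data without communicating, given one shared three-valued random variable that the value function does not see. By Theorem 2, this hidden randomness cannot be removed.

Theorems 1 and 5(a) together determine the cost of dithering.

**Corollary 1.** Let $\Delta=1/(3nk)$ and $0\le\epsilon<\Delta^2/(4n^2k)$. The least number of modes with which an $\epsilon$-dithered scheme solves $\Delta$-separated games is $\max\{1,\epsilon k^n\}$, up to factors polynomial in $n$ and $k$.

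Mahajan et al. suggested that a higher exploration rate can harm QMIX. Corollary 1 quantifies the harm for the best possible scheme. In particular, polynomially many modes require $\epsilon\le\mathrm{poly}(n,k)/k^n$.

## 5 Related Work

The closest work is MAVEN [1], from which we take the matrix-game setting and the view of modes as separate monotonic approximations. Our proofs do not use its theorems. Rashid et al. [4] formalised the QMIX projection. They showed that one weighted projection recovers the optimum, using weights that depend on the optimum's identity or on the payoffs of all joint actions. The visitation in Theorem 5(b) depends on only polynomially many payoffs and rankings.

Wang et al. [8] studied how the data distribution affects factored fitted $Q$-iteration. Wan et al. [5] analysed stable greedy actions under $\epsilon$-greedy visitation, and removed suboptimal ones by target shaping and selective replay. Tao et al. [6] fit clipped targets over several rounds, with termination guaranteed by strict improvement on a finite action set. Jo et al. [7] train several value functions with modified targets and explore using a shared random index. We know of no earlier bounds on the number of unmodified QMIX fits needed under freely chosen visitation.

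Several of our tools are standard:

- Comparing with a reference run is the usual method for query lower bounds, as in the statistical query model [13].
- Order preservation of isotonic projections is classical [14], and antichains play a central role in multivariate isotonic regression [15].
- The count in Lemma 1 is the multiclass Sauer lemma [9, 10].
- Theorem 4 applies Nisan's method [11] of simulating linear threshold queries by communication.

## 6 Conclusion and Future work

For separated matrix games and exact fits, exploration alone can overcome the monotonicity constraint with polynomially many modes. To do so it must be adaptive, correlated within a mode and almost free of dithering, and the mixer cannot be additive.

SCALE is an existence result. It uses the full monotonic class and exponentially small probabilities, and we have not optimised its polynomial factors. It does not save samples: locating the single planted payoff in Appendix A.1 takes $\Omega(k^n)$ payoff observations by any method.

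We leave open whether mixtures of two product distributions suffice, and whether the second separation condition can be dropped. Our scheme uses that condition only among joint actions with at most four nonzero coordinates.

## A Proofs

We use three elementary facts.

- **Clipping.** Clipping $f$ to an interval that contains all payoffs of positive weight preserves monotonicity and does not increase the loss. In particular, we may take fits to have values in $[0,1]$.
- **Extension.** An order-preserving function $f$ on a nonempty subset extends to a monotonic function with the same range. At $x$, take the largest of $\min f$ and the values $f(y)$ with $y\preceq x$.
- **Inversion.** If $f(x)\ge f(y)$ but $Q(y)\ge Q(x)+\Delta$, the squared errors at $x$ and $y$ sum to at least $\Delta^2/2$.

### A.1 Dithered visitation

Let $G(x)=\Delta\sum_ix_i$, so that $0\le G\le 1/3-n\Delta$. Let $Q_u$ equal $G$ except that $Q_u(u)=1$. Each $Q_u$ is $\Delta$-separated. Let $\iota$ be the ranking in which every agent uses the natural order on $U$.

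**Lemma 3.** Suppose that for each permitted $\mu$ there is an *exceptional set* of at most $B$ joint actions such that, for every other $u$, some fit of $Q_u$ under $\mu$ has ranking $\iota$. Then solving $\Delta$-separated games requires $Z\ge N/(3(B+1))$.

*Proof.* Choose a fit with ranking $\iota$ whenever there is one. Fix the scheme's randomness, and consider the reference run in which the feedback is always $\iota$ and $G(x_z)$. At most $Z(B+1)$ joint actions are exceptional or evaluated during this run.

For any other $u$, induction on the rounds shows that the run on $Q_u$ equals the reference run. Its greedy action is then always $(k-1,\dots,k-1)$. Averaging over a uniform $u$ and the randomness gives $2/3\le (Z(B+1)+1)/N$. Since $N\ge4$, the bound follows. ∎

*Proof of Theorem 1.* Assume $\epsilon>0$ and let $\mu$ be $\epsilon$-dithered. Call $u$ exceptional if $\mu(u)\ge\epsilon\Delta^2/(4k)$, or if $\mu_{-i}(u_{-i})>1/2$ for some $i$. There are at most $B=4k/(\epsilon\Delta^2)+nk$ such actions.

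Let $u$ be any other joint action. The $\iota$-monotonic function $G$ has loss at most $\mu(u)<\epsilon\Delta^2/(4k)$ on $Q_u$.

Now let $f$ be $\sigma$-monotonic with $\sigma\ne\iota$. There are an agent $i$ and actions $a<b$ with $f(a,y)\ge f(b,y)$ for every action profile $y$ of the other agents. By dithering, both $(a,y)$ and $(b,y)$ have probability at least $(\epsilon/k)\mu_{-i}(y)$. Applying inversion to every $y\neq u_{-i}$ gives

$$\mathcal L_\mu(f)\ge\frac{\epsilon\Delta^2}{2k}\big(1-\mu_{-i}(u_{-i})\big)\ge\frac{\epsilon\Delta^2}{4k}.$$

So every fit has ranking $\iota$. Apply Lemma 3 with $B+1\le5k/(\epsilon\Delta^2)$. ∎

### A.2 Independent visitation

Let $\mu$ be a product distribution. Call $u$ exceptional if $\mu_{-i}(u_{-i})\ge\Delta^2/16$ for some $i$. There are at most $B=16nk/\Delta^2$ such actions.

First suppose that $\mu$ has full support. Let $u$ be non-exceptional and let $(\sigma,g)$ be a fit of $Q_u$. Fix an agent $i$, with action probabilities $p_a$. We show that $\sigma_i$ is the natural order.

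Put $c=u_i$, $v=u_{-i}$ and $\lambda=\mu_{-i}(v)<\Delta^2/16$. View the rows $g_a=g(a,\cdot)$ and $G_a=G(a,\cdot)$ as elements of $L^2(\mu_{-i})$. Let $C$ be the closed convex set of $\sigma_{-i}$-monotonic functions, and let $r_a$ be the projection of $G_a$ onto $C$. Since $C$ is invariant under adding constants, $r_a=r_0+a\Delta$. The projection inequality gives

$$e_a(r):=\|G_a-r\|^2-\|G_a-r_a\|^2\ \ge\ \|r-r_a\|^2\qquad(r\in C). \tag{3}$$

*The row containing the optimum.* Row $c$ of $Q_u$ is $G_c+H\mathbf 1_v$ with $0\le H\le1$. The function with rows $r_a$ is monotonic for some ranking, so optimality of $g$ gives

$$\sum_ap_ae_a(g_a)\le2p_cH\langle\mathbf 1_v,g_c-r_c\rangle\le2p_c\sqrt{\lambda\, e_c(g_c)} .$$

Hence $e_c(g_c)\le4\lambda<\Delta^2/4$. By (3), the means of $g_c$ and $r_c$ differ by less than $\Delta/2$.

*The other rows.* These need a separate argument, since $p_a$ may be tiny. Define $h_c=g_c$. For $a>c$, let $h_a$ be the projection of $G_a$ onto $C^+=\{r\in C:r\ge g_c\}$. For $a<c$, project onto $C^-=\{r\in C:r\le g_c\}$ instead.

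Let $a>c$. The function $g_c+(a-c)\Delta$ lies in $C^+$, so
$$e_a(h_a)\le e_c(g_c)<\Delta^2/4.$$
Every $r\in C^-$ has mean more than $\Delta/2$ below that of $r_a$, so $e_a(r)>\Delta^2/4$ by (3). Thus $h_a$ minimises $e_a$ over $C^+\cup C^-$. The case $a<c$ is symmetric. Since the rows of $g$ form a chain, $g_a\in C^+\cup C^-$. Therefore $e_a(h_a)\le e_a(g_a)$ for all $a$.

Projection onto $C^+$ or $C^-$ preserves pointwise order. Indeed, let $F\le F'$ have projections $r,r'$. Replacing $(r,r')$ by $(\min(r,r'),\max(r,r'))$ stays in the set and does not increase the sum of the two squared distances. Uniqueness of projections gives $r\le r'$.

It follows that $h_0\le\dots\le h_{k-1}$, so these rows form a monotonic function that agrees with $g$ on row $c$. Optimality of $g$ now forces $e_a(g_a)=e_a(h_a)<\Delta^2/4$ for every $a$. By (3), the means of $g_0,\dots,g_{k-1}$ are strictly increasing. Hence $\sigma_i$ is the natural order, and since $i$ was arbitrary, $\sigma=\iota$.

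If $\mu$ lacks full support, approximate it by product distributions of full support. A non-exceptional $u$ stays non-exceptional nearby. By clipping, the least loss for each ranking is continuous in $\mu$, so $\iota$ remains optimal in the limit. Apply Lemma 3 with $B+1\le17nk/\Delta^2$. ∎

### A.3 Non-adaptive visitation

For each $v\in U^{n-1}$, fix a ranking $\tau_v$ in which agent 1 uses the natural order and the other agents' top actions form $v$. Let $G_v(x)$ be $\Delta$ times the sum of the ranks of the coordinates of $x$, with ranks running from $0$ to $k-1$. Form a game from $G_v$ by raising the payoff of $u=(k-2,v)$ to $1$. This game is $\Delta$-separated.

Fix a distribution $\mu$. Put $\nu(y)=\min\{\mu(k-2,y),\mu(k-1,y)\}$.

Under $\tau_v$, the only joint action strictly above $u$ is $u'=(k-1,v)$. Both $G_v$ and the function obtained by raising it to $1$ on $\{u,u'\}$ are $\tau_v$-monotonic. The better of the two has loss at most $\nu(v)$.

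A ranking with greedy action $u$ puts $k-2$ above $k-1$ for agent 1. By inversion, its loss is at least $\frac{\Delta^2}{2}(|\nu|-\nu(v))$. It can therefore be a fit only if $\nu(v)\ge\Delta^2|\nu|/3$.

If $|\nu|>0$, this holds for at most $3/\Delta^2$ values of $v$. If $|\nu|=0$, then $\tau_v$ has zero loss and we choose it as the fit, so the mode fails.

The distributions are independent of $v$. Averaging over a uniform $v$ gives $2/3\le 3Z/(\Delta^2k^{n-1})$, which implies the bound. ∎

### A.4 Additive mixing

We use two results on two-party communication with public randomness.

- Deciding whether two subsets of an $N$-element set intersect, with error at most $1/3$, requires $\Omega(N)$ bits. This holds even under the promise that they share at most one element [12].
- Two $r$-bit integers can be compared with error at most $\delta$ using $O(\log r+\log(1/\delta))$ bits [11].

Let Alice and Bob hold $X,Y\subseteq U^n$ with $|X\cap Y|\le1$. With $G$ as in Appendix A.1, set
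$$Q=G+(\mathbf 1_X+\mathbf 1_Y)/3 .$$

Payoffs that differ by a unilateral deviation differ by $d\Delta$ plus a multiple of $1/3$, where $1\le|d|\le k-1$. The difference is therefore at least $\Delta$ in absolute value. If $X\cap Y=\{u\}$, then $u$ leads all other joint actions by at least $1/3-\max G\ge\Delta$. In that case $Q$ is $\Delta$-separated with optimum $u$.

The players simulate the scheme using their public randomness. We may assume $Z\le N$. For the VDN fit they use the least-squares utilities of minimum norm, breaking ties in the ranking by action index.

For fixed $\mu_z$, these utilities are linear in $Q$. Each comparison $q_i(a)>q_i(b)$ therefore has the form $\phi(X)>\psi(Y)$, for functions $\phi,\psi$ known to both players. Together these functions take at most $2^{N+1}$ values. Replacing each value by its position in sorted order gives a comparison of $(N+1)$-bit integers.

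There are at most $Znk^2\le N^3$ comparisons. At $O(\log N)$ bits each, all are correct with probability at least $0.99$. Four more bits per round reveal whether $x_z$ and the greedy action belong to $X$ and to $Y$.

The players report an intersection exactly when a greedy action lies in both sets. They never err on disjoint sets, and two independent repetitions reduce the other error below $1/3$. Hence $Znk^2\log N=\Omega(N)$. ∎

### A.5 Covering

Take agents $i<j<l$ and two-element sets $B_i,B_j,B_l\subseteq U$. Consider the eight joint actions whose coordinates $i,j,l$ lie in these sets and whose other coordinates are zero. Let $w$ minimise $Q$ among them, and let $b,b_j,b_l$ be the elements of $B_i,B_j,B_l$ that $w$ does not use.

By separation, each of these three deviations strictly increases the payoff. So $(w,i,b)$ is a probe, and its view contains every $x$ with
$$(x_i,x_j,x_l)=(w_i,b_j,b_l).$$

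A view does not depend on $b$, so we keep one probe for each pair $(w,i)$ that arises. There are at most $\binom n3k^3$ of them. Their stars and counterweights have at most four nonzero coordinates.

Let $R$ be the set of joint actions outside all the views. Say that a set *shatters* $d$ coordinates if its projection onto them contains a product of $d$ two-element sets. We have shown that $R$ shatters no three coordinates. This is vacuous if $n=2$.

It remains to apply the standard count [9, 10]. Let $\Phi(n,d)$ be the largest size of a subset of $U^n$ that shatters no $d+1$ coordinates, with $\Phi(n,-1)=0$ and $\Phi(0,d)=1$ for $d\ge0$. In such a set, the prefixes of length $n-1$ that extend by both of two given actions shatter no $d$ coordinates. A prefix with $e$ extensions satisfies $e\le1+\binom e2$. Hence

$$\Phi(n,d)\le\Phi(n-1,d)+\tbinom k2\Phi(n-1,d-1).$$

By induction, $|R|\le\sum_{d=0}^2\binom nd\binom k2^d\le n^2k^4$. ∎

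### A.6 Balance

By clipping, assume that $f$ takes values in $[0,1]$. Put $M=\max_AQ$ and $D=(\theta-Q(s))^2$. We will use

$$3\beta\gamma+\gamma\le4\gamma/\Delta^2=\Delta^2/125. \tag{4}$$

Let $\ell$ be the part of the loss on the slice $P$. Let $\ell^*$ be its minimum over $\sigma_{-i}$-monotonic functions on $P$. By clipping, it is attained by some $h$ with values in $[0,\max(M,m)]$.

*Step 1: the star fixes the other agents' rankings.* The payoff $Q$ is order-preserving on $S$. On each line through $w$ this holds by definition, and comparable points on different lines have $w$ between them. Extending $Q|_S$ gives $\ell^*\le\Lambda|\omega|$.

Copying $h$ to every action of agent $i$ gives a monotonic function with loss at most $\ell^*+1+\beta$. Therefore

$$\ell(f)\le\ell^*+1+\beta+\gamma\le\ell^*+E\le\Lambda'\gamma^2. \tag{5}$$

Thus $|f-Q|\le\gamma$ on $S$. Since $2\gamma<\Delta$, the function $f$ strictly orders each line of $S$ as $Q$ does. So $\rho_j=\sigma_j$ for all $j\ne i$, and in particular $\ell(f)\ge\ell^*$.

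*Step 2: payoffs in $A$ are not underestimated by more than $\gamma$.* Suppose that $f(x)<Q(x)-\gamma$ for some $x\in A$. Add $\gamma$ to $f$ on $\{y\in P:y\succeq x\}$. This preserves monotonicity on $P$. It leaves $S$ unchanged, because that set lies in $V$.

The squared error at $x$ falls by more than $\gamma^2$, and any other squared error rises by at most $3\gamma$. By steepness, $\ell$ falls by more than $\Lambda\omega(x)\gamma^2/2\ge E$. By (5), this takes it below $\ell^*$, a contradiction.

Both estimates also apply to $h$. Since $t$ is the top of $P$, we have

$$|f(w)-Q(w)|\le\gamma,\qquad |h(w)-Q(w)|\le\gamma,\qquad f(t),\,h(t)\ge M-\gamma. \tag{6}$$

*Step 3: the case $M\ge\theta+\Delta/8$.* Let $(\xi_s,\xi_c)\in[0,m]^2$ attain (1). Rank $a$ above $b$, and assign the values $h$ on $P$, $\xi_s$ at $s$, and $\xi_c-\gamma$ at $c$.

The relations involving $s$ and $c$ are generated by $c\preceq s$, $c\preceq w$ and $s\preceq t$. The assignment respects them because
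$$\xi_c-\gamma\le\xi_s,\qquad \xi_c-\gamma\le Q(w)-\gamma\le h(w),\qquad \xi_s\le m\le M-\gamma\le h(t).$$
It therefore extends to a monotonic function with loss at most $\ell^*+D+3\beta\gamma$.

If $\rho_i$ ranked $b$ above $a$, then $f(s)\ge f(t)\ge M-\gamma\ge\theta+\Delta/10$. Since $\theta\ge Q(s)$, this would give $\mathcal L_W(f)\ge\ell^*+D+\Delta^2/100$. By (4), this exceeds the loss just constructed by more than $\gamma$, a contradiction.

*Step 4: the case $M\le\theta-\Delta/8$.* Rank $b$ above $a$, and assign the values $h$ on $P$, $\theta-\Delta/8$ at $s$, and $Q(c)$ at $c$.

The relations involving $s$ and $c$ are now generated by $c\preceq s$, $t\preceq s$ and $w\preceq c$. The assignment respects them because $\max(M,m)\le\theta-\Delta/8$ and $h(w)\le Q(w)+\gamma\le Q(c)$. Since $\theta-Q(s)\ge\Delta/8$, its loss is

$$\ell^*+(\theta-Q(s)-\Delta/8)^2\le\ell^*+D-\Delta^2/64 .$$

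If $\rho_i$ ranked $a$ above $b$, then $f(c)\le f(s)$ and $f(c)\le f(w)\le Q(w)+\gamma$. The pair $(f(s),f(c)-\gamma)$ would be feasible in (1), giving $\mathcal L_W(f)\ge\ell^*+D-3\beta\gamma$. By (4), this is again a contradiction. ∎

### A.7 Correlated adaptive visitation

Rounds needed only to evaluate a payoff use the uniform distribution, which both parts of the theorem permit. Step 1 of Algorithm 1 takes $O((nk)^4)$ such rounds.

**Searching a piece.** Suppose that we can run the test on a piece $A\subseteq V$ and on every nonempty subset obtained by fixing coordinates. We show that $O(T)$ rounds find $u^*$ if $u^*\in A$.

First evaluate the sensor, so that $m$ is known. Write $Q^*=Q(u^*)$. Since $u^*\notin S\cup\{s,c\}$, we have $m\le Q^*-\Delta$.

Start from $[\theta_0,\theta_1]=[m+\Delta/8,1]$ and test $A$ at the midpoint. Move $\theta_0$ to the midpoint if the answer is high, and move $\theta_1$ otherwise. By Lemma 2, this maintains
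$$\theta_0-\Delta/8\le Q^*\le\theta_1+\Delta/8.$$
Stop when $\theta_1-\theta_0\le\Delta/4$, and set $\theta=\theta_0-\Delta/4$. Then

$$Q^*-5\Delta/8\le\theta\le Q^*-\Delta/8 .$$

This threshold is admissible, and all payoffs other than $Q^*$ are at most $\theta-3\Delta/8$. A subset therefore answers high exactly when it contains $u^*$. Trying each action of each agent in turn, and skipping empty subsets, finds $u^*$ in at most $nk$ further tests.

We abandon a piece if a threshold is inadmissible or no subset answers high. This can happen only when $u^*\notin A$. Every piece thus costs $O(T)$ rounds. By Lemma 1, $u^*$ is evaluated in Step 1 or Step 3, and it is the best joint action evaluated.

It remains to specify the pieces, the distributions and the final mode.

**Part (a).** For $x\in P$, let $d(x)$ be the sum over $j\ne i$ of the number of actions that $\sigma_j$ ranks above $x_j$. The level sets of $d$ split $V$ into at most $nk$ antichains. Cut these into pieces of size at most $K$ and take $\omega\equiv1$. This gives at most $nk+N/K$ pieces per probe.

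Take $W=\Lambda'$ on $S$. Then

$$|W|\le1+\beta+\Lambda K+\frac{2nk\Lambda K}{\gamma^2}\le\frac{18nkK}{\Delta^2\gamma^4}.$$

Use the $\epsilon$-dithered version of $W/|W|$. Dithering changes the expectation of a $[0,1]$-valued function by at most $n\epsilon$. A clipped fit under this distribution is therefore within $2n\epsilon|W|$ of optimal for $\mathcal L_W$. So Lemma 2 applies whenever

$$K\le\kappa:=\frac{\Delta^2\gamma^5}{36n^2k\epsilon}.$$

If $\epsilon=0$, take $K=N$. If $\kappa\ge1$, take $K=\lfloor\kappa\rfloor\ge\kappa/2$. If $\kappa<1$, replace Steps 1–3 by evaluating all $N\le N/\kappa$ joint actions. Since $N/\kappa=O(\epsilon Nn^2k\Delta^{-22})$, each case meets the stated bound.

For the final mode, take the uniform distribution on $u^*$ and its unilateral deviations, a set of at most $nk$ points. As in Step 1 of Appendix A.6, some monotonic function has zero loss on it. By inversion, any ranking with greedy action other than $u^*$ has loss at least $\Delta^2/(2nk)>2n\epsilon$. Hence, after dithering, every fit has greedy action $u^*$.

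**Part (b).** Cover $V$ by the fewer than $n^2$ boxes
$$\{x\in P:x_j\succ w_j,\ x_l\succ w_l\},$$
where $j$ and $l$ are distinct agents other than $i$. Fixing coordinates in a box leaves a box.

On any box $A\subseteq V$, put $\omega(x)=\eta^{-d(x)}$ with $\eta=\gamma/(12n)$. Summing over the possible increases in rank gives

$$\sum_{y\in A,\ y\succ x}\frac{\omega(y)}{\omega(x)}\le(1-\eta)^{-n}-1\le2n\eta=\gamma/6,$$

so $\omega$ is steep. For a small $\zeta\in(0,1]$, add together three product weights:

1. the weight $\Lambda\omega$ on $A$;
2. a unit mass at $s$;
3. the product in which agent $i$ has weight $\Lambda'/\zeta$ on $a$, $\beta$ on $b$ and zero elsewhere, while each agent $j\ne i$ has weight $1$ on $w_j$ and $\zeta$ on each other action.

The third product gives weight at least $\Lambda'$ to each point of $S$, exactly $\beta$ to $c$, and at most $\zeta(\Lambda'+\beta)$ to every other point. For small enough $\zeta$, the sum is therefore $W+W'$, where $W$ satisfies (2), $W'\ge0$ and $|W'|\le\gamma$.

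A clipped fit under $W+W'$ is within $\gamma$ of optimal for $\mathcal L_W$, so Lemma 2 applies. After normalisation, $W+W'$ is a mixture of three product distributions. There are at most $n^2(nk)^3$ pieces, which gives $Z=O(n^5k^3T)$.

For the final mode, give $x$ weight $\zeta^{r(x)-1}$, where $r(x)$ is its Hamming distance from $u^*$ and $N\zeta<\Delta^2/2$. These weights normalise to a product distribution. A monotonic function that agrees with $Q$ at distance at most one, with values in $[0,1]$, has loss at most $N\zeta$. Any ranking with greedy action other than $u^*$ has loss at least $\Delta^2/2$. Hence every fit has greedy action $u^*$. ∎
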